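# The Price of Dimension for Bounded Barron Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks can learn a function of finite spectral norm from a number of observations that is logarithmic in the input dimension $d$. How large is the multiplier of $\log d$? For bounded functions with second spectral moment at most $v$, results of Barron and Klusowski place the minimax risk between $v^{1/4}$ and $v$ times $[(\log d)/n]^{1/2}$. We close this gap. With uniform inputs in high dimension, the risk is of exact order $[(v^2\log n+v\log d)/n]^{1/2}$, as long as this is below one. The upper bound rests on a Landau-type inequality, which reduces the number of relevant inputs at accuracy $\epsilon$ from $v^2/\epsilon^2$ to $v/\epsilon^2$. Examples mark the limits of this gain. It can disappear when the inputs are only $\ell$-wise independent, the Rademacher complexity of the class does not detect it, and ramp networks penalized by their variation miss it under every choice of penalty.

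## 1. Introduction

Functions with a finite spectral moment are the classical example of targets that neural networks learn in high dimension [3]. Barron and Klusowski [1] use them to test the optimality of their theory of deep networks. For bounded functions on $[-1,1]^d$ with second spectral moment at most $v$, they prove a risk bound of order $[(v^4\log d)/n]^{1/3}$. Their lower bound, for uniform inputs, is of order $v^{1/4}[(\log d)/n]^{1/2}$. Rademacher complexity later brought the upper bound down to $v[(\log d)/n]^{1/2}$ [2, 5]. This settled the power of $n$ and left a polynomial gap in $v$.

One might expect the upper bound to be right, since it is the familiar rate for linear regression on an $\ell^1$ ball of radius $v$. But such linear functions take values as large as $v$ on the cube, and the class consists of bounded functions. Earlier upper bounds use boundedness only to control the squared loss. We show that it also reduces the size of the class.

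The table gives the order of the sample size needed for a fixed small risk, when $v$ is large and $d\to\infty$.

| Setting | Sample size |
|---|---|
| Uniform inputs, earlier bounds [1, 2] | between $v^{1/2}\log d$ and $v^2\log d$ |
| Uniform inputs (Theorem 1a) | $v\log d$ |
| Worst $\ell$-wise independent inputs (Theorem 1b) | $v^2\log d$ |
| Uniform inputs, depth $L$ networks with a variation penalty (Theorem 4) | at least $v^{2-\delta}(\log d)/L$ |

Section 2 fixes notation. Section 3 states the main result, and Section 4 proves its upper bounds. Section 5 compares it with earlier work. Section 6 constructs bounded bilinear forms that fit noise. Section 7 treats Rademacher complexity and multi-layer networks. Section 8 proves the lower bounds and shows that more smoothness does not lower the exponent of $v$. One supporting proof is in the Appendix.

## 2. Spectral Classes and Networks

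For $1\le s\le2$ and $v\ge1$, let $\mathcal G_{s,v}$ be the set of functions $f:[-1,1]^d\to[-1,1]$ that can be written on the cube as
$$
f(x)=\int e^{\mathrm i\omega\cdot x}\,\mu(d\omega),\qquad \int\|\omega\|_1^s\,|\mu|(d\omega)\le v,
$$
with $\mu$ a finite complex measure. We call the last integral the spectral norm of the representation. The class $\mathcal G_{2,v}$ is the class $\mathcal G_v$ of [1], with the range bound scaled to one and $2\pi$ absorbed into $\omega$. The case $s=1$ is the condition of [3].

We observe $Y_a=f(X_a)+\varepsilon_a$ for $a=1,\dots,n$. The $X_a$ are drawn from a known law $P$ on the cube, the $\varepsilon_a$ are $N(0,\sigma^2)$, and all are independent. With $\|\cdot\|$ the norm of $\mathbb L^2(P)$, the minimax risk is
$$
R_n(\mathcal G,P)=\inf_{\hat f}\sup_{f\in\mathcal G}\mathbb E\|\hat f-f\|^2 .
$$
The uniform law is denoted by $U$. We call $P$ *$\ell$-wise uniform* if every $\ell$ coordinates are independent and uniform on $[-1,1]$.

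Throughout, $n,d\ge3$ and $0<\delta<1/2$. The constants $c,C$, and those implied by $\asymp$, depend only on $\sigma,s,\delta,\ell$.

Let $\mathcal V_{\mathcal G}(\epsilon)$ be the logarithm of the size of a smallest $\epsilon$-net of $\mathcal G$. For any class bounded by one, the standard entropy bound (see [12] and [1, Section 12]) is
$$
R_n(\mathcal G,P)\le C\big[\epsilon^2+\mathcal V_{\mathcal G}(\epsilon)/n\big]. \tag{1}
$$
Let $G$ be the centered Gaussian process on $\mathbb L^2(P)$ whose covariance is the inner product, and let $\mathsf w(\mathcal G)=\mathbb E\sup_{f\in\mathcal G}G(f)$ be the Gaussian width. Sudakov's inequality [13] says that $\mathcal V_{\mathcal G}(\epsilon)\le C\,\mathsf w(\mathcal G)^2/\epsilon^2$. The next lemma, proved in the Appendix, is the kind of estimate on which [2, 5] rest.

**Lemma 1.** *For every $P$ and every dimension $d\ge1$, we have $\mathsf w(\mathcal G_{s,v})\le Cv\sqrt{\log(2d)}$. Hence $\mathcal V_{\mathcal G_{s,v}}(\epsilon)\le Cv^2\epsilon^{-2}\log(2d)$.*

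Finally, $f(W,x)$ denotes a network of depth $L\ge2$ and arbitrary widths, with ramp activation $\phi(z)=z_+$ and output clipped to $[-1,1]$. Offsets are carried by a constant input. As in [1], its *variation* $V(W)$ is the sum, over all input-output paths, of the products of the absolute weights. By [2, Corollary 2], which builds on [6], any points $x_1,\dots,x_T\in[-1,1]^m$ and independent fair signs $\xi_t$ satisfy
$$
\mathbb E\sup_{V(W)\le V}\frac1T\sum_{t=1}^T\xi_tf(W,x_t)\le V\sqrt{\frac{2[L+\log(2m+2)]}{T}} . \tag{2}
$$

## 3. Main Result

**Theorem 1.** *Suppose that $d\ge n^\delta$ and $1\le v\le n^{1/2-\delta}$.*

*(a) For uniform inputs,*
$$
R_n(\mathcal G_{s,v},U)\asymp\min\Big\{1,\;v\sqrt{\frac{\log n}{n}}+v^{1/s}\sqrt{\frac{\log d}{n}}\Big\}. \tag{3}
$$
*The upper bound holds for every product measure.*

*(b) For every $\ell\ge1$ there is an $\ell$-wise uniform law $P$ with*
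$$
R_n(\mathcal G_{s,v},P)\asymp\min\Big\{1,\;v\sqrt{\frac{\log d}{n}}\Big\}. \tag{4}
$$
*The upper bound holds for every law.*

The second term of (3) is the cost of finding the relevant inputs, and the first is the cost of learning a function of them. When $s=2$ and (4) is below one, the ratio of (4) to (3) is of order $\min\{v,\log d/\log n\}^{1/2}$. The two rates therefore agree when $d$ is polynomial in $n$. They can differ by the full factor $\sqrt v$ when $n$ is only moderately large compared with $\log d$.

The upper bound in (3) comes from the following inequality.

**Theorem 2.** *Let $f\in\mathcal G_{s,v}$, and let $X,X'$ be random points of the cube with any joint law. Let $\Delta_j$ be the change in $f(X)$ when coordinate $j$ alone is replaced by $X_j'$. Then*
$$
\sum_{j=1}^d\big(\mathbb E\Delta_j^2\big)^{1/2}\le20\,v^{1/s}. \tag{5}
$$
*Consequently, for every product measure and every $k\ge1$, some $g\in\mathcal G_{s,v}$ depends on at most $k$ coordinates and satisfies*
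$$
\|f-g\|^2\le200\,v^{2/s}/k. \tag{6}
$$

For $s=2$, the triangle inequality bounds the left side of (5) only by a multiple of $v$. Boundedness reduces this to a multiple of $\sqrt v$.

**Corollary 1.** *For every product measure and $0<\epsilon\le1$,*
$$
\mathcal V_{\mathcal G_{s,v}}(\epsilon)\le\frac{C}{\epsilon^2}\Big[v^{2/s}\log d+v^2\log\frac{2v}{\epsilon}\Big].
$$

## 4. Proof of the Upper Bounds

**Proof of Theorem 2.** We begin with a crude bound. On the cube, $|e^{\mathrm i\omega\cdot x}-1|\le\min\{2,\|\omega\|_1\}\le2\|\omega\|_1^{s-1}$. Therefore
$$
\sum_j\sup_x|\partial_jf(x)-\partial_jf(0)|\le2v .
$$
Integrating $\nabla f$ along the segment from $0$ to $\operatorname{sgn}\nabla f(0)$ gives
$$
\|\nabla f(0)\|_1\le2+2v\le4v. \tag{7}
$$
Thus the numbers $b_j=2\sup_x|\partial_jf(x)|$ satisfy $|\Delta_j|\le b_j$ and $\sum_jb_j\le12v$.

To use boundedness more efficiently, we change many coordinates at once. Condition on $X,X'$ and fix $p\in[0,1]^d$. Form $Z$ from $X$ by replacing $X_j$ with $X'_j$ with probability $p_j$, independently over $j$. Then
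$$
\mathbb E_Zf(Z)=\int e^{\mathrm i\omega\cdot X}\prod_j(1+z_j)\,\mu(d\omega),\qquad z_j=p_j\big(e^{\mathrm i\omega_j(X'_j-X_j)}-1\big).
$$
Here $|1+z_j|\le1$ and $\zeta:=\sum_j|z_j|\le2\sum_jp_j|\omega_j|$. By telescoping,
$$
\Big|\prod_j(1+z_j)-1-\sum_jz_j\Big|=\Big|\sum_jz_j\Big[\prod_{l<j}(1+z_l)-1\Big]\Big|\le\zeta\min\{2,\zeta\}\le2^{2-s}\zeta^s .
$$
The term $1$ integrates to $f(X)$, and $z_j$ integrates to $p_j\Delta_j$. Since $|f|\le1$, we obtain
$$
\Big|\sum_jp_j\Delta_j\Big|\le2+4\int\Big(\sum_jp_j|\omega_j|\Big)^s|\mu|(d\omega). \tag{8}
$$

This holds for every $p$, so $p$ may depend on $X,X'$. Put $a_j=(\mathbb E\Delta_j^2)^{1/2}$, ignore coordinates with $a_j=0$, and choose
$$
\lambda_j=v^{1/s}a_j+b_j,\qquad p_j=(\Delta_j)_+/\lambda_j .
$$
Then $0\le p_j\le1$ and $(\mathbb Ep_j^2)^{1/2}\le v^{-1/s}$. As $s\le2$, Minkowski's inequality gives $\mathbb E(\sum_jp_j|\omega_j|)^s\le\|\omega\|_1^s/v$. Taking expectations in (8) yields $\sum_j\mathbb E(\Delta_j)_+^2/\lambda_j\le6$. The negative parts obey the same bound, so $\sum_ja_j^2/\lambda_j\le12$.

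With $I=\sum_ja_j$, the Cauchy–Schwarz inequality now gives
$$
I^2\le12\sum_j\lambda_j\le12v^{1/s}I+144v\le12v^{1/s}I+144v^{2/s}.
$$
Solving this quadratic inequality proves (5).

For (6), take $X,X'$ independent with the given product law. Let $S$ index the $k$ largest $a_j$, or all of them if $k\ge d$, and put $g=\mathbb E[f\mid X_S]$. The Efron–Stein inequality [13], applied conditionally on $X_S$, gives
$$
\|f-g\|^2\le\tfrac12\sum_{j\notin S}a_j^2\le I^2/(2k).
$$
Averaging over the other coordinates turns $e^{\mathrm i\omega\cdot x}$ into $e^{\mathrm i\omega_S\cdot x_S}$ times a number of modulus at most one. Hence $g\in\mathcal G_{s,v}$. ∎

**Proof of Corollary 1 and of the upper bounds in Theorem 1.** Take $k=\min\{d,\lceil800v^{2/s}/\epsilon^2\rceil\}$. By (6), each $f$ is within $\epsilon/2$ of a member of the class that depends on one of at most $d^k$ sets of $k$ coordinates. For each set, Lemma 1 in dimension $k$ supplies an $\epsilon/2$-net of log-cardinality at most $Cv^2\epsilon^{-2}\log(2k)$. This proves the corollary.

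If the right side of (3) equals one, use $\hat f=0$. Otherwise call it $\epsilon^2$. Then $v\le\sqrt n$ and $\epsilon\ge n^{-1/4}$, so $\log(2v/\epsilon)\le C\log n$. The corollary gives $\mathcal V(\epsilon)\le Cn\epsilon^2$, and (1) completes the proof. The upper bound in (4) follows in the same way from Lemma 1. ∎

## 5. Discussion

The closest earlier lower bounds are [1, Theorem 4] and its precursor [4]. They use constant weight codes on orthogonal sinusoids. In [1] the range is controlled by keeping the sum of the absolute coefficients bounded, so a larger $v$ buys only higher frequencies. We use cancellation among random signs for the first term of (3), and a single sinusoid in a sparse direction for the second.

Ma and Yang [7] recently determined the rate for spectral classes in fixed dimension, up to logarithms. Their constants depend on $d$, so their result does not address the multiplier of $\log d$. The upper bound in (4) is essentially that of [2, 5].

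Three other lines of work are related.

1. Inequality (5) is modeled on Landau's bound $\|f'\|_\infty^2\le C\|f\|_\infty\|f''\|_\infty$ on the line. Applied along segments, that argument controls the sum of the absolute partial derivatives at each point. We need the sum of their $\mathbb L^2$ norms, which can be much larger when different inputs matter in different regions.

2. Bounded functions on the discrete cube with small Fourier tails are close to functions of few coordinates [8]. Eskenazis, Ivanisvili and Streck [9] use this to bound the entropy of low-degree polynomials, and our passage from (6) to Corollary 1 follows the same plan. Biau [10] uses influences to estimate monotone functions. In these works the number of coordinates is exponential in the degree or the total influence. A square-root saving similar to ours appears in Sanyal's bound on the Fourier dimension of a Boolean function in terms of its sparsity [16].

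3. Bartl and Mendelson [11] show in a general setting that sample sizes derived from Rademacher averages can be loose. Theorem 3 below measures this loss for the bounded spectral class.

The estimator behind (3) searches over a net. We make no claim of computational efficiency.

## 6. Example: Bounded Bilinear Forms That Fit Noise

A linear function bounded by one on the cube has coefficients of $\ell^1$ norm at most one. A bounded bilinear form can have a much larger coefficient norm, as the forrelation form [17] illustrates. We construct such forms with approximately prescribed values. The ingredients are a Riesz product and the sampling of an integral operator, in the manner of [14].

**Lemma 2.** *Let $n\ge10^6$, $N\le n$, $m\ge n^6$ and $\rho^2=\min\{1,(\log m)/(4N)\}$. Let $Z_1,\dots,Z_N\in[-1,1]^{2m}$ have independent coordinates, each distributed as $\cos(\pi u)$ with $u$ uniform on $[-1,1]$. Fix $y\in\{-1,1\}^N$. With probability at least $1/2$, there is a form $Q(z)=\sum_{j,l\le m}q_{jl}z_jz_{m+l}$ such that*
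$$
\sum_{j,l}|q_{jl}|\le\frac{12}{\rho},\qquad \sup_{[-1,1]^{2m}}|Q|\le2,\qquad \Big[\frac1N\sum_{a}\Big(Q(Z_a)-\frac{y_a}4\Big)^2\Big]^{1/2}\le\frac1{50}.
$$

**Proof.** Let $g_1,\dots,g_m,g_1',\dots,g_m'\in[-1,1]^N$ be the columns of the matrix with rows $Z_a$. Define
$$
\kappa(g,g')=\frac1\rho\Big[\prod_{a=1}^N\big(1+\rho y_ag(a)g'(a)\big)-1\Big],\qquad q_{jl}=\frac{\kappa(g_j,g'_l)}{m^2}.
$$
The coordinates are symmetric, with second moment $1/2$ and fourth moment $3/8$. The product is therefore nonnegative, with mean one and fourth moment at most $(1+2\rho^2)^N\le\sqrt m$. Hence
$$
\mathbb E|\kappa|\le2/\rho,\qquad \mathbb E\kappa^4\le\Xi:=2\rho^{-4}\sqrt m .
$$
Since $\rho^{-2}\le4n$, we have $\Xi/m\le32/n$. We show that each of the three properties fails with probability at most $1/6$. For the first, this is Markov's inequality.

For the third, note that $\mathbb E[\kappa(g,g')g(a)g'(a)]=y_a/4$, so $\mathbb EQ(Z_a)=y_a/4$. Two summands of $Q(Z_a)$ are independent unless they share an index. The variance is thus at most $2\mathbb E\kappa^2/m\le64/n$, and Markov's inequality applies again.

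For the second, let $\mathbf K=(\kappa(g_j,g'_l))$. On the cube, $|Q|\le\|\mathbf K/m\|_{op}$. Independent copies $\eta_j$ of a random vector $\eta$ in a Hilbert space satisfy
$$
\mathbb E\Big\|\frac1m\sum_j\eta_j\otimes\eta_j\Big\|_{op}\le\|\mathbb E\,\eta\otimes\eta\|_{op}+\sqrt{\mathbb E\|\eta\|^4/m}, \tag{9}
$$
as one sees by bounding the deviation from the mean in Hilbert–Schmidt norm.

Apply (9), conditionally on the $g_j$, to the columns of $\mathbf K/\sqrt m$. Their second moment matrix is $1/m$ times the Gram matrix of the functions $\kappa_j=\kappa(g_j,\cdot)$. It has the same norm as $m^{-1}\sum_j\kappa_j\otimes\kappa_j$. Applying (9) again, now to the $\kappa_j$, gives
$$
\mathbb E\|\mathbf K/m\|_{op}^2\le\|\mathcal K\|_{op}^2+2\sqrt{\Xi/m},
$$
where $\mathcal K$ is the integral operator with kernel $\kappa$.

The functions $\chi_S(g)=\prod_{a\in S}\sqrt2\,g(a)$ are orthonormal, and
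$$
\kappa(g,g')=\rho^{-1}\sum_{S\ne\emptyset}(\rho/2)^{|S|}\Big(\prod_{a\in S}y_a\Big)\chi_S(g)\chi_S(g').
$$
So $\|\mathcal K\|_{op}=1/2$ and $\mathbb E\|\mathbf K/m\|_{op}^2\le2/3$. Markov's inequality finishes the proof. ∎

We now place these forms in $\mathcal G_{s,v}$. Suppose that $d\ge n^7$ and that $n$ is large in terms of $\ell$. Put $m=\lfloor d/(2\ell+2)\rfloor$, so that $m\ge n^6$ and $\log m\asymp\log d$. Choose disjoint blocks $B_1,\dots,B_{2m}$ of $\ell+1$ coordinates, and set
$$
z_j(x)=\cos\Big(\pi\sum_{l\in B_j}x_l\Big).
$$
Then $Q(z(x))$ is bounded by $2$ and has spectral norm at most $12[2\pi(\ell+1)]^s/\rho$. Consequently,
$$
\beta\,Q(z(\cdot))\in\mathcal G_{s,v}\qquad\text{for}\qquad\beta=c\min\big\{1,\,v\sqrt{(\log d)/N}\big\}. \tag{10}
$$

## 7. Implications for Statistical Learning

In this section the inputs are uniform.

### 7.1 Rademacher Complexity

**Theorem 3.** *If $n\ge10^6$ and $d\ge n^7$, then, with independent fair signs $\xi_a$,*
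$$
\mathbb E\sup_{f\in\mathcal G_{s,v}}\frac1n\sum_{a=1}^n\xi_af(X_a)\asymp\min\Big\{1,\,v\sqrt{\frac{\log d}{n}}\Big\}.
$$

**Proof.** Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian ones, so Lemma 1 for the empirical measure gives the upper bound.

For the lower bound, take $\ell=1$, $N=n$, $Z_a=z(X_a)$ and $y=\xi$ in Lemma 2. With probability at least $1/2$, the function (10) has empirical correlation at least $\beta/5$ with the signs. The supremum is never negative. ∎

Thus the Rademacher complexity under uniform inputs has the order (4), although the minimax risk has the order (3). The functions responsible are large on the sample and negligible in the population: the expected squared $\mathbb L^2(U)$ norm of $Q(z(\cdot))$ is at most $\Xi/m^2\le32/(mn)$.

### 7.2 Multi-layer Networks

Penalizing the variation cannot recover (3) either. Call weights $W$ *efficient* for the data if every depth $L$ network with variation below $V(W)/2$ has larger training squared error. Every minimizer of
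$$
\frac1n\sum_a\big(Y_a-f(W,X_a)\big)^2+\operatorname{pen}(V(W))
$$
is efficient when $\operatorname{pen}$ is strictly increasing. The penalty may depend on the data and on the true function. This covers penalties proportional to $V$, as in [2], and least squares fits of minimum variation. It does not cover minimization restricted to a finite net, as in [1].

**Theorem 4.** *Suppose that $n\ge C$, $d\ge n^3$ and*
$$
v^{2-\delta}\min\{1,(\log d)/n\}\ge CL .
$$
*There is an $f\in\mathcal G_{s,v}$ for which, with probability at least $1/2$, every efficient $W$ satisfies $\|f(W,\cdot)-f\|^2\ge1/4$.*

**Proof.** Put $m=\lceil8/\delta\rceil$ and $\rho^2=\min\{1,(\log d)/n\}$. The target will depend only on the first $m$ coordinates.

We first show that the other $d'=d-m\ge d/2$ coordinates fit the data cheaply. This is a known property of random polytopes [15], and we include a short proof. Let $\mathbf X$ be the $n\times d'$ matrix of these coordinates, with columns $g_j$. Condition on the vector $y$ of responses clipped to $[-1,1]$, which is independent of $\mathbf X$. Set
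$$
K(g)=\prod_a\big(1+\rho y_ag(a)\big),\qquad\theta_j=\frac{3K(g_j)}{\rho d'}.
$$
Then $K\ge0$, $\mathbb EK=1$, $\mathbb E[K(g)g]=\rho y/3$ and $\mathbb EK^2\le d^{1/3}$. It follows that
$$
\mathbb E\|\theta\|_1=\frac3\rho,\qquad\mathbb E\|y-\mathbf X\theta\|_2^2\le\frac{9nd^{1/3}}{\rho^2d'}\le\frac{18}{n\rho^2}.
$$
Also $\mathbb E\|\mathbf X\mathbf X^\top/d'-I_n/3\|_F^2\le n^2/d'\le2/n$. For large $n$, Markov's inequality shows that with probability at least $1/2$,
$$
\|\theta\|_1\le18/\rho,\qquad\|y-\mathbf X\theta\|_2\le1/\rho,\qquad\mathbf X\mathbf X^\top\succeq(d'/6)I_n .
$$

Add to $\theta$ the correction $\mathbf X^\top(\mathbf X\mathbf X^\top)^{-1}(y-\mathbf X\theta)$, whose $\ell^1$ norm is at most $\sqrt6/\rho$. The result is a linear interpolant of $y$ with coefficient norm at most $21/\rho$. Since $z=\phi(z)-\phi(-z)$ and $\phi\circ\phi=\phi$, it is computed by a depth $L$ network of variation at most $42/\rho$. No function with values in $[-1,1]$ has smaller training error. Hence every efficient $W$ has $V(W)\le84/\rho$.

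We next construct a target far from all such networks. Fix a smooth $\psi:\mathbb R^m\to[0,1]$, supported in $(-1,1)^m$, with mean square at least $1/2$ on that cube. Divide $[-1,1]^m$ into $T=q^m$ equal cubes with centers $c_t$. Write $x=(x',x'')$, where $x'$ holds the first $m$ coordinates, and put
$$
\psi_t(x)=\psi\big(q(x'-c_t)\big),\qquad f_\xi=\sum_{t=1}^T\xi_t\psi_t, \tag{11}
$$
with independent fair signs $\xi_t$. Then $|f_\xi|\le1$ and $\|f_\xi\|^2\ge1/2$.

Because $\mathbb E|\sum_t\xi_te^{-\mathrm i\omega\cdot c_t}|\le\sqrt T$ for each $\omega$, the expected spectral norm of $f_\xi$ is at most $C_1q^2\sqrt T$. Take the largest integer $q$ with $3C_1q^{2+m/2}\le v$. The hypothesis ensures that $q\ge1$, and then $T\ge cv^{2m/(m+4)}\ge cv^{2-\delta}$.

For any function $h$, with $u$ and $x''$ uniform,
$$
\langle f_\xi,h\rangle=\mathbb E_{u,x''}\Big[\psi(u)\,\frac1T\sum_t\xi_t\,h(c_t+u/q,\,x'')\Big].
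$$
Freezing $x''$ turns a network into one with $m$ inputs and no larger variation. By (2) and the hypothesis,
$$
\mathbb E_\xi\sup_{V(W)\le84/\rho}\langle f_\xi,f(W,\cdot)\rangle\le\frac{84}\rho\sqrt{\frac{2[L+\log(2m+2)]}{T}}\le\frac1{24}.
$$
The supremum is nonnegative. By Markov's inequality, some $\xi$ makes it at most $1/8$ and also makes the spectral norm at most $v$. For this $\xi$, every network of variation at most $84/\rho$ has squared error at least $1/2-2/8=1/4$. ∎

**Remark.** Take $s=2$ and $v\asymp\log d\asymp n^{2/5}$. The minimax risk for uniform inputs is of order $n^{-1/10}\sqrt{\log n}$. Yet the Rademacher complexity stays bounded away from zero. So does the worst-case risk of every variation-penalized network of depth at most $n^{1/10}$.

## 8. Optimality

We use two classical tools, Fano's inequality and the Varshamov–Gilbert argument, in the following forms.

**Lemma 3.** *Let $\mathcal G$ be convex and contain the constants in $[-1,1]$. Suppose it contains $M\ge1$ functions of norm at most $\alpha$ whose mutual distances are at least $\gamma\alpha$. Then*
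$$
R_n(\mathcal G,P)\ge c(\gamma,\sigma)\min\{\alpha^2,\,\log(2M)/n\}.
$$

**Proof.** Estimating a constant already costs $c/n$, which covers $M\le3$. For $M\ge4$, multiply the functions by $t\le1$, where $t^2\alpha^2=\min\{\alpha^2,\sigma^2(\log M)/(2n)\}$. Each law of the data then has Kullback–Leibler divergence at most $(\log M)/4$ from the law at $f=0$. By Fano's inequality, every test has average error at least $1/4$. The risk is therefore at least $\gamma^2t^2\alpha^2/16$. ∎

**Lemma 4.** *Consider any collection of at least half of the words of length $T$ over $b\ge2$ letters. It contains at least $b^{T/4}/2$ words with mutual Hamming distances at least $T/8$.*

**Proof.** A ball of radius $T/8$ has at most $2^{TH(1/8)}b^{T/8}\le b^{3T/4}$ words, where $H$ is the binary entropy. Select words greedily. ∎

Since the risk is always at least $c/n$, we may assume below that $n$ exceeds any given constant.

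### 8.1 Uniform Inputs

**The first term of (3).** Put $m=\lceil n^{\delta/2}\rceil\le d$ and $A=\lceil6/\delta\rceil$. There are at least $m^A/A!\ge n^2$ vectors $\theta$ of $m$ nonnegative integers with sum $A$. The corresponding functions $\cos(\pi\theta\cdot x)$ of the first $m$ coordinates are orthogonal, with squared norm $1/2$.

Form $T=\lceil v\sqrt{n/\log n}\,\rceil\le n$ disjoint groups of $n$ such vectors. A word chooses a vector $\theta_t$ and a sign $\xi_t$ for each group, and defines
$$
F(x)=T^{-1/2}\sum_{t=1}^T\xi_t\cos(\pi\theta_t\cdot x).
$$
Then $\|F\|\le1$, and words at Hamming distance at least $T/8$ give squared distance at least $1/8$.

The function $F$ is $\pi A\sqrt T$-Lipschitz for the maximum norm. Its supremum is therefore determined, to within one, on a grid of at most $(C\sqrt n)^m$ points. Hoeffding's inequality and a union bound show that at least half of the words have $\sup|F|\le C\sqrt{m\log n}$.

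Take $\alpha=c_0v/\sqrt T$. The spectral norm of $\alpha F$ is at most $c_0v(\pi A)^s$. Also $\alpha^2\le c_0^2n^{-\delta}\sqrt{\log n}$, so $\alpha^2m\log n\le Cc_0^2$. For small $c_0$, these words therefore have $\alpha F\in\mathcal G_{s,v}$. Lemmas 3 and 4 give
$$
R_n(\mathcal G_{s,v},U)\ge c\min\Big\{\frac{v^2}T,\frac{T\log n}n\Big\}\ge cv\sqrt{\frac{\log n}{n}} .
$$
When $d<n^7$, this proves both lower bounds of Theorem 1, with $P=U$. For the rest of its proof, assume $d\ge n^7$.

**The second term of (3).** Put
$$
r=\min\{1,v^{1/s}\sqrt{(\log d)/n}\},\qquad k=\lceil nr/\log d\rceil\le n,\qquad t=\min\{v^{1/s},\sqrt k\}/k .
$$
Form $k$ disjoint blocks of $\lfloor d/n\rfloor$ coordinates. A word chooses one coordinate from each block, giving a set $S$ and a function
$$
f_S(x)=\sin\Big(t\sum_{j\in S}x_j\Big).
$$
Its spectral norm is $(kt)^s\le v$, so $f_S\in\mathcal G_{s,v}$. Moreover $\|f_S\|^2\le\alpha^2:=kt^2=\min\{1,v^{2/s}/k\}$.

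For $j\notin S$ we have $\langle f_S,x_j\rangle=0$. For $j\in S$, since $kt^2\le1$,
$$
\langle f_S,x_j\rangle=\mathbb E[x_j\sin(tx_j)]\Big(\frac{\sin t}t\Big)^{k-1}\ge\frac{5t}{18}\cdot\frac56\ge\frac t5 .
$$
Apply Bessel's inequality with the orthonormal functions $\sqrt3\,x_j$. Words at Hamming distance at least $k/8$ then give squared distance at least $3\alpha^2/200$.

If $k=1$, then $\alpha^2=1$. Otherwise $k\le2nr/\log d$, and so $\alpha^2\ge r/2$. Lemmas 3 and 4 bound the risk below by $c\min\{\alpha^2,k(\log d)/n\}\ge cr$. This completes the proof of Theorem 1(a). ∎

### 8.2 Limited Independence

Let $r$ be the right side of (4) and put $N=\lceil nr\rceil$. Average Lemma 2 over $y$ to fix points $Z_1,\dots,Z_N$ for which a suitable form $Q_y$ exists for at least half of the sign vectors $y$.

Define $P$ as follows. Draw $a$ uniformly from $\{1,\dots,N\}$. Independently in each block $B_j$ of Section 6, draw $\ell$ independent uniform coordinates. Choose the last coordinate in $[-1,1)$ so that
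$$
\sum_{l\in B_j}x_l\equiv\pi^{-1}\arccos Z_{a,j}\pmod 2 .
$$
Coordinates outside the blocks are independent and uniform.

Given $a$, any $\ell$ coordinates of a block are independent and uniform, by translation invariance on $\mathbb R/2\mathbb Z$. The blocks are conditionally independent, so $P$ is $\ell$-wise uniform. By construction, $z(X)=Z_a$.

If $y,y'$ differ in at least $N/8$ places, it follows that
$$
\|Q_y(z(\cdot))-Q_{y'}(z(\cdot))\|\ge32^{-1/2}-2/50\ge1/8 .
$$
The functions (10) have norm at most $2\beta$. Lemmas 3 and 4 give
$$
R_n(\mathcal G_{s,v},P)\ge c\min\Big\{1,\frac{v^2\log d}N,\frac Nn\Big\}\ge cr .
$$
This proves Theorem 1(b). ∎

### 8.3 Higher Smoothness

The exponent $1/s$ in (3) stops improving at $s=2$, which is the class studied in [1]. For $s>2$, let $\mathcal H_{s,v}$ consist of the functions bounded by one on the cube that have a representation with $\int(1+\|\omega\|_1)^s|\mu|(d\omega)\le v$. This is a subclass of $\mathcal G_{2,v}$, so the upper bound in (3) holds for it with exponent $1/2$.

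**Theorem 5.** *For $s>2$, $d\ge n^3$ and $1\le v\le\sqrt n$,*
$$
R_n(\mathcal H_{s,v},U)\ge c\min\Big\{1,\sqrt{\frac{v^{1-\delta}\log d}{n}}\Big\}.
$$

**Proof.** We use a smooth version of the Boolean address function, in which a few coordinates select the inputs that matter. Take the bumps $\psi_t$ of (11), now with $m=\lceil s/\delta\rceil$ and $q=\lfloor v^{1/(m+s)}\rfloor$. Their number $T=q^m$ lies between $cv^{1-\delta}$ and $v$.

Let $k=\lceil\sqrt{n/(T\log d)}\,\rceil$, so that $Tk\le2n$. From the remaining coordinates form $Tk$ disjoint blocks of size $\lceil\sqrt d\,\rceil$. A word chooses a coordinate $j(t,l)$ from each block and defines
$$
F(x)=\sum_{t=1}^T\psi_t(x)\,\frac1k\sum_{l=1}^k\sin\big(\pi x_{j(t,l)}\big).
$$
The bumps have disjoint supports, so $|F|\le1$. The weighted spectral norm is at most $CTq^s\le Cv$. Thus $cF\in\mathcal H_{s,v}$.

Products $\psi_t(x)\sin(\pi x_j)$ with different $j$ are orthogonal, with squared norms between $1/(4T)$ and $1/(2T)$. Hence $\|F\|^2\le1/k$, and words at Hamming distance at least $Tk/8$ give squared distance at least $1/(16k)$. Lemmas 3 and 4 bound the risk below by $c\min\{1/k,\,Tk(\log d)/n\}$, which has the stated order. ∎

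## Appendix: Proof of Lemma 1

Taking real parts, write $f(x)=\int\cos(\omega\cdot x+b(\omega))\,|\mu|(d\omega)$ with $|b(\omega)|\le\pi$. Let $f_0$ be the contribution from $\|\omega\|_1\le1$, and let $f_1$ be the rest.

Both $|f_1(0)|$ and $\|\nabla f_1(0)\|_1$ are at most $v$. By (7) and $|f|\le1$, the Taylor coefficients of $f_0$ of degree $0$ or $1$ have $\ell^1$ norm at most $5v$ in each degree. In degree $l\ge2$ their norm is at most $v/l!$, because $\|\omega\|_1^l\le\|\omega\|_1^s$. There are at most $2d^l$ signed monomials of degree $l$, each of norm at most one. The set of possible $f_0$ therefore has width at most
$$
\sum_{l\ge0}\frac{5v}{l!}\sqrt{2\log(2d^l)}\le Cv\sqrt{\log(2d)} .
$$

For $j\ge1$ let $\mathcal D_j=\{2^{-j}\cos(\omega\cdot x+b):\|\omega\|_1\le2^j,\ |b|\le\pi\}$. Since $s\ge1$, the function $f_1$ lies in $2v$ times the closed convex hull of $\bigcup_j\mathcal D_j$. The cosine is a contraction, so the Sudakov–Fernique comparison with affine functions gives $\mathsf w(\mathcal D_j)\le\sqrt{2\log(2d)}+\pi$.

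The variable $\sup_{\mathcal D_j}G$ has standard deviation at most $2^{-j}$, by the Gaussian Poincaré inequality [13]. Hence
$$
\mathsf w\Big(\bigcup_j\mathcal D_j\Big)\le\sup_j\mathsf w(\mathcal D_j)+\sum_{j\ge1}2^{-j}\le C\sqrt{\log(2d)} .
$$
Taking a closed convex hull does not change the width. Adding the bounds for $f_0$ and $f_1$ completes the proof. ∎

## References

[1] A. R. Barron and J. M. Klusowski. Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090, 2018.

[2] A. R. Barron and J. M. Klusowski. Complexity, statistical risk, and metric entropy of deep nets using total path variation. arXiv:1902.00800, 2019.

[3] A. R. Barron. Approximation and estimation bounds for artificial neural networks. *Machine Learning* 14, 1994.

[4] J. M. Klusowski and A. R. Barron. Minimax lower bounds for ridge combinations including neural nets. arXiv:1702.02828, 2017.

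[5] W. E, C. Ma and L. Wu. A priori estimates of the population risk for two-layer neural networks. *Commun. Math. Sci.* 17, 2019.

[6] N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

[7] S. Ma and Y. Yang. Minimax rates for learning spectral Barron functions by deep ReLU neural networks. arXiv:2609.39020, 2026.

[8] I. Dinur, E. Friedgut, G. Kindler and R. O'Donnell. On the Fourier tails of bounded functions over the discrete cube. *Israel J. Math.* 160, 2007.

[9] A. Eskenazis, P. Ivanisvili and L. Streck. Low-degree learning and the metric entropy of polynomials. arXiv:2203.09659, 2022.

[10] G. Biau. Influence as soft sparsity: estimation of monotone functions on $\{0,1\}^d$. arXiv:2605.19648, 2026.

[11] D. Bartl and S. Mendelson. Do we really need the Rademacher complexities? arXiv:2502.15118, 2025.

[12] Y. Yang and A. R. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27, 1999.

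[13] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[14] V. Koltchinskii and E. Giné. Random matrix approximation of spectra of integral operators. *Bernoulli* 6, 2000.

[15] A. Litvak, A. Pajor, M. Rudelson and N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.* 195, 2005.

[16] S. Sanyal. Fourier sparsity and dimension. *Theory of Computing* 15, 2019.

[17] S. Aaronson and A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. *STOC*, 2015.
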